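\documentclass[letterpaper,10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{cite}
\usepackage[margin=1in]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\Cw}{\mathsf{C}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{fact}{Fact}
\newtheorem{assumption}{Assumption}

\title{\LARGE\bf From $O(H)$ to $\Theta(pH+\log H)$: The Limits of Peer-to-peer Aided Federated Learning on Geographic Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In FedDec, the agents of a federated learning system gossip with their neighbors between server rounds. This is known to lower the drift caused by $H$ local updates from $O(H^2)$ to $O(\alpha H)$, where the spectral constant $\alpha$ may grow with the network. We determine how far the drift can be lowered on large geographic networks whose data is placed at random. With iid mixing matrices, as in the original analysis, the optimal order is $\Theta(H)$, with a constant that does not depend on the size of the network. If the matrices may follow a schedule, the optimal drift at the server rounds is $\Theta(pH+\log H)$, where $p$ is the probability that a link fails. On reliable links the dependence on $H$ is thus only logarithmic, and it is link failures that force a linear term. The upper bound comes from a recursive schedule of symmetric doubly stochastic matrices that averages at nearly the speed of propagation in every time window, and uses no extra memory or gossip rounds. We turn these results into upper and lower bounds on the error of FedDec for smooth and strongly convex costs.
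\end{abstract}

\section{Introduction}

In federated learning (FL), $n$ agents train a common model under the coordination of a server \cite{mcmahan}. Every $H$ iterations the server polls $K$ agents and broadcasts the average of their parameters. In between, heterogeneous data pulls the parameters apart. Measured in squared stepsizes, this \textit{drift} is of order $H^2$ for FedAvg \cite{li}.

Costantini, Neglia and Spyropoulos \cite{feddec} introduced FedDec, which adds one round of gossip over unreliable peer-to-peer links after each local update. For iid symmetric mixing matrices they bound the drift by $O(\alpha H)$, where $1/(1+\alpha)$ is the spectral gap of $\E[WW^T]$. They suggest optimizing the weights, and they test the method on geographic graphs whose positions are drawn independently of the data. On such graphs, however, $\alpha$ is at least proportional to the area covered, measured in squared radio ranges. For a large network the bound is then no better than $H^2$.

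We ask what the best weights can achieve in this setting. It turns out that the linear dependence on $H$ is optimal for iid matrices, although the factor $\alpha$ can be removed. Once the iid assumption is dropped, the same algorithm can do exponentially better, up to a limit set by the reliability of the links.

Other analyses of gossip with periodic aggregation also rest on a spectral gap \cite{koloskova,chen}. The closest is that of Rodio et al.\ \cite{rodio}, who isolate the error caused by polling; their bound for it corresponds to a drift of order $(1+\alpha)^2$. Without a server, the gap is known to be pessimistic when the data is split at random \cite{neglia}, and finer bounds use the effective number of neighbors \cite{vogels} or all the eigenvalues \cite{takezawa}. These works evaluate given weights, and do not identify the best dependence on $H$ over all weights.

For the averaging of a \textit{single} vector, it is well known that diffusion can be beaten by lifted chains \cite{dhn,clp}, multi-hop routing \cite{dimakis} or finite products of matrices \cite{hendrickx}. Berthier, Bach and Gaillard \cite{berthier} obtain fast local averaging without a spectral gap, through a second-order recursion with signed, time-dependent coefficients. FedDec poses a different problem. Each agent stores one vector and takes convex combinations, and a new gradient is added to that vector at every iteration. Gradients of all ages must therefore be averaged at once, each on its own spatial scale.

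Our contributions are the following:
\begin{itemize}
\item We construct the \textit{conveyor schedule}, whose drift is $O(pH+\log H)$ at the server rounds and $O(pH+\log^3H)$ at all iterations, however large the network is. Simultaneous link failures may be arbitrarily correlated.
\item We prove that every schedule has drift $\Omega(pH+\log H)$ at the server rounds, and that the optimum for iid matrices is $\Theta(H)$.
\item We transfer these bounds to the optimization error. The $1/T$ term due to drift is determined up to constants in both models. So is the $1/T^2$ term, except for a factor of at most $\log^3H$ for schedules with $pH<\log^3H$.
\end{itemize}

\section{System Model and the Conveyor Schedule}\label{sec:model}

Agent $i\in[n]$ holds a cost $F_i:\R^d\to\R$, and the goal is to find the minimizer $z^*$ of $\frac1n\sum_iF_i$. All agents start at $z^0$. At iteration $t=0,\dots,T-1$, FedDec computes
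\[
z_i^{t+1}=\sum_{j=1}^nW^t_{ij}\big(z_j^t-\eta_t\nabla F_j(z_j^t,\xi_j^t)\big).
\]
When $t+1$ is a multiple of $H$, the server then draws $K$ agents uniformly with replacement, and every agent replaces its parameter by their average $z^{t+1}$. We call this a \textit{poll}, and the $H$ iterations leading to it a \textit{round}. Throughout, $K,H\ge2$ and $T$ is a multiple of $H$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants. We write $J_k$ for the $k\times k$ matrix with all entries $1/k$, and $J=J_n$.

\begin{assumption}[Costs]\label{as:costs}
Each $F_i$ is $L$-smooth and $\mu$-strongly convex, and $\kappa=L/\mu$. Its stochastic gradients are unbiased, use independent samples, and have variance at most $\sigma_i^2$. With $\bar\sigma^2=\frac1n\sum_i\sigma_i^2$,
\[
\frac1{n-1}\sum_{i=1}^n\|\nabla F_i(z^*)\|^2+\bar\sigma^2\le G^2 .
\]
The costs are dealt to the agents by a uniformly random permutation. The permutation, the samples, the matrices and the polls are independent.
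\end{assumption}

The costs may be very different from each other; only their placement is random. Some such condition is needed. If each half of the network holds a single cost, then gossip has no effect on the agents more than $H$ hops from the border. Unless stated otherwise, we use $\eta_t=\frac2{\mu(t+\gamma)}$ with $\gamma=8\kappa$. This is the stepsize of \cite{feddec}, except that $\gamma$ does not grow with $H$.

\begin{assumption}[Geographic network]\label{as:net}
We have $n=m^2D$, where $m\ge4$ is a power of two. Agent $i$ belongs to a cell $\varphi_i\in\{0,\dots,m-1\}^2$, and each cell has $D$ agents. For some integer $\rho\ge2$, agents $i$ and $j$ are linked if $\|\varphi_i-\varphi_j\|_\infty\le2$ and are not linked if $\|\varphi_i-\varphi_j\|_\infty>\rho$.
\end{assumption}

Besides lattices, this covers the graph model of \cite{feddec}, with $n$ uniform points in the unit square and connection radius $r$. With probability tending to one, the $\infty$-transportation distance between the points and the uniform measure is at most $C(\log n)^{3/4}/\sqrt n$ \cite{ls,gts}. Suppose that $7\le rm\le14$ and that $D=n/m^2$ is an integer of size at least $C^2(\log n)^{3/2}$. Hall's theorem then assigns to each square of side $1/m$ exactly $D$ points within distance $1/m$ of it, and Assumption \ref{as:net} holds with $\rho=17$.

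A \textit{mixing matrix} is a symmetric doubly stochastic matrix whose off-diagonal entries vanish outside the links. A \textit{schedule} is a deterministic sequence of planned mixing matrices $\widehat W^t$.

\begin{assumption}[Link failures]\label{as:fail}
At each iteration a random set of links fails. These sets are iid, and each link fails with probability $p\in[0,1/4]$. The matrix $W^t$ is obtained from $\widehat W^t$ by moving the weights of the failed links to the diagonal.
\end{assumption}

We now describe the weights. List the values of a cell coordinate in the cyclic order $0,2,\dots,m-2,m-1,\dots,3,1$, and rename them as the \textit{sites} of the cycle $\Z_m$. A \textit{step} is a mixing matrix $S$ of this cycle. It is executed in one iteration through the planned matrix $S\otimes S\otimes J_D$, which Assumption \ref{as:net} allows. Let $S_N$ be the matrix of the walk on $\Z_N$ that stays with probability $1/2$ and moves each way with probability $1/4$. The \textit{fixed schedule} always uses the step $S_m$, so its matrices $W^t$ are iid.

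The conveyor schedule coincides with the fixed one if $p>1/256$. Otherwise, let $\ell\ge1$ be the largest integer such that
\begin{equation}\label{eq:ell}
2^\ell\le\min\{1/(128p),\;H,\;m/2\},
\end{equation}
and let $\Lambda$ be the smallest power of two with $\Lambda\ge8\ell$. For $0\le j\le\ell$, cut $\Z_m$ into \textit{level-$j$ segments} of $2^{j+1}$ consecutive sites, starting at site $0$. The $2^j$ sites of a given parity in such a segment form a \textit{level-$j$ packet}.

Each segment is viewed as a closed belt. Its sites with offsets $2x$ and $2x+1$ receive the coordinates $\theta=x$ and $\theta=-1-x$ modulo $2^{j+1}$, respectively. For $i\le j$, the level-$i$ packets in the segment are then the arcs $[k2^i,(k+1)2^i)$. Each of the maps $\theta\mapsto-1-\theta$ and $\theta\mapsto-\theta$ only swaps adjacent sites, so each is a step. Applied in one order or the other, they rotate the belt by $+1$ or $-1$. Finally, let $\A$ be the step that averages every pair of sites $\{2x,2x+1\}$.

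A \textit{word} is a sequence of steps, read from left to right in time. Algorithm \ref{alg} defines words $\M_1,\dots,\M_\ell$, starting from the empty word $\M_0$. A quarter turn of the belt makes the two halves of each packet face each other, so that $\A$ can average them. The turns take long, and the gradients that arrive meanwhile must be averaged too. Line 7 therefore pauses the belt to run smaller copies of the same procedure, at moments when this does not disturb the transport.

\begin{algorithm}[t]
\caption{The word $\M_j$, for $1\le j\le\ell$}\label{alg}
\begin{algorithmic}[1]
\STATE Run \textsc{Turn}$(+1)$
\STATE Apply the step $\A$
\STATE Run \textsc{Turn}$(-1)$
\STATE Run $\M_{j-1}$
\item[] \textit{where} \textsc{Turn}$(e)$ \textit{is:}
\FOR{$k=1,\dots,2^{j-1}$}
\STATE Rotate the belt of every level-$j$ segment by $e$ (two steps)
\STATE Run $\M_i$ for each $i\ge1$ such that $\Lambda2^i$ divides $k$, in increasing order of $i$
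\ENDFOR
\end{algorithmic}
\end{algorithm}

Let $\Cw=\M_\ell\M_{\ell-1}\cdots\M_1\A$, and let $\Cw'$ be the same word with all sites shifted by $2^\ell$. In every round, the \textit{conveyor schedule} executes the last $H$ steps of the periodic word $\cdots\Cw'\Cw\,\Cw'\Cw$. To follow it, the agents need a common clock and the cells of their neighborhood.

\section{Convergence Analysis}

We express the error due to drift through
\[
\Rc(B_1,B_2)=\frac{G^2}{\mu^2D}\left(\frac{B_1}{KHT}+\frac{\kappa B_2}{T^2}\right).
\]
The first term is the variance introduced by the polls. The second is the bias from evaluating the gradients at different points.

\begin{theorem}\label{th:up}
Under Assumptions \ref{as:costs}--\ref{as:fail}, FedDec satisfies
\[
\E\|z^T-z^*\|^2\lesssim\frac{\gamma^4}{T^4}\|z^0-z^*\|^2+\frac{\bar\sigma^2}{\mu^2nT}+\Rc(B_1,B_2).
\]
For the fixed schedule, $B_1=B_2=H+pD$. For the conveyor schedule,
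\[
B_1=p(H+D)+\log H,\qquad B_2=p(H+D)+\log^3H .
\]
\end{theorem}

\begin{theorem}\label{th:low}
Let Assumption \ref{as:net} hold, and let $W^0,W^1,\dots$ be independent random mixing matrices. Suppose that either they are identically distributed, and put $q=1$, or $\E W^t_{ii}\ge p$ for all $i$ and $t$, and put $q=p$. Suppose also that $\kappa\ge3$, $T\ge4\kappa H$ and
\begin{equation}\label{eq:large}
\Sigma:=\frac{H^2}{\max\{1,qH\}}\le\Big(\frac m{14\rho}\Big)^2 .
\end{equation}
Then there are costs satisfying Assumption \ref{as:costs}, with exact gradients and $z^0=z^*$, for which
\[
\E\|z^T-z^*\|^2\gtrsim\rho^{-2}\,\Rc(qH+\log H,\;qH+1).
\]
Moreover, for any deterministic stepsizes in $[0,1/\mu]$, there are such costs with $\|z^0-z^*\|=G/\mu$ for which the error is $\gtrsim\rho^{-2}\,\Rc(qH+1,0)$.
\end{theorem}

The first two terms in Theorem \ref{th:up} are those of centralized SGD, and involve neither $H$ nor the graph. The case $q=1$ of Theorem \ref{th:low} covers every distribution of matrices allowed in \cite{feddec}. The case $q=p$ covers every schedule under Assumption \ref{as:fail}, since $\E W^t=(1-p)\widehat W^t+pI$. Condition \eqref{eq:large} says that the network is too large to be mixed within one round. The last statement shows that retuning the stepsizes can remove at most the logarithm from the $1/T$ term.

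Fix $\rho$, and suppose that $H\ge D$ or $p=0$, so that the term $pD$ is absorbed. In their common range, the theorems show that the optimal $B_1$ is $\Theta(H)$ for iid matrices and $\Theta(pH+\log H)$ for schedules. For iid matrices the whole of $\Rc$ is tight. For schedules it is tight when $pH\ge\log^3H$ or $T\ge\kappa KH\log^2H$.

The proofs rest on the following description of the drift. For $t\ge1$, let $t_0$ be the largest multiple of $H$ strictly below $t$, and define
\[
P_{t,s}=W^{t-1}\cdots W^{t-s},\qquad
\Phi_t=\max_{|c_s|\le1}\ \frac1n\,\E\Big\|\sum_{s=1}^{t-t_0}c_s(P_{t,s}-J)\Big\|_F^2 .
\]
Row $i$ of $P_{t,s}$ gives the weights with which the gradients of age $s$ enter the parameter of agent $i$. Without gossip, $\Phi_t$ is of order $H^2$ at the polls. The lemmas below are proved in Appendix \ref{app:proofs}.

\begin{lemma}\label{lem:red}
Let Assumption \ref{as:costs} hold. If $\Phi_t\le B_1/D$ at all polls and $\Phi_t\le B_2/D$ for all $t$, then the error bound of Theorem \ref{th:up} holds with these $B_1$ and $B_2$.
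\end{lemma}

The next lemma is the combinatorial core of the construction.

\begin{lemma}\label{lem:word}
Let $1\le j\le\ell$.
\begin{enumerate}
\item[(i)] The word $\M_j$ has at most $8\cdot2^j$ steps, and their product is the matrix that averages each level-$j$ packet.
\item[(ii)] Any $18\Lambda2^j$ consecutive steps of $\cdots\Cw'\Cw\,\Cw'\Cw$ contain a contiguous copy of $\M_j$ or of its shift.
\end{enumerate}
\end{lemma}

Thus, in the absence of failures and up to the scale $2^\ell$, a gradient of age $s$ has been spread over $\Omega(Ds^2/\Lambda^2)$ agents, no matter when it was computed. Diffusion spreads it over about $Ds$ agents, and only $O(\rho^2Ds^2)$ agents are within reach. Lemma \ref{lem:up} shows how much of this gain survives the failures.

\begin{lemma}\label{lem:up}
Under Assumptions \ref{as:net} and \ref{as:fail}, the fixed schedule has $\Phi_t\lesssim p+H/D$ for all $t$. The conveyor schedule has $\Phi_t\lesssim p+(pH+\log H)/D$ at the polls and $\Phi_t\lesssim p+(pH+\log^3H)/D$ for all $t$.
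\end{lemma}

Our last lemma is the converse.

\begin{lemma}\label{lem:low}
Let the network and the matrices be as in Theorem \ref{th:low}, including \eqref{eq:large}. For all $t$ and all $c_1,\dots,c_{t-t_0}\ge0$,
\begin{equation}\label{eq:low1}
\frac1n\sum_{i=1}^n\E\Big\|e_i^T\sum_sc_s(P_{t,s}-J)\Big\|\ge\frac{\sum_sc_s}{14\rho\sqrt{D\Sigma}} .
\end{equation}
If in addition $t$ is a poll and $c_s\ge1/2$ for $s\le\lceil H/2\rceil$, then
\begin{equation}\label{eq:low2}
\frac1n\,\E\Big\|\sum_sc_s(P_{t,s}-J)\Big\|_F^2\gtrsim\frac{qH+\log H}{\rho^2D}.
\end{equation}
\end{lemma}

To connect the drift with the iterates, we rescale them. Put $a_t=(t+\gamma-2)(t+\gamma-1)$ and $w_t=2(t+\gamma-1)$, so that $a_{t+1}(1-\mu\eta_t)=a_t$ and $a_{t+1}\mu\eta_t=w_t$. Let $Y^t$, $b$, $h^t$ and $\varepsilon^t$ be the $n\times d$ matrices with rows
\begin{align*}
Y^t_i&=a_t(z_i^t-z^*),& h_i^t&=\big(\nabla F_i(z_i^t)-\nabla F_i(z^*)\big)/\mu-(z_i^t-z^*),\\
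b_i&=\nabla F_i(z^*)/\mu,& \varepsilon_i^t&=\big(\nabla F_i(z_i^t,\xi_i^t)-\nabla F_i(z_i^t)\big)/\mu .
\end{align*}
Within a round that starts at $t_0$,
\begin{equation}\label{eq:rec}
Y^{t+1}=W^t\big(Y^t-w_t(b+h^t+\varepsilon^t)\big),
\end{equation}
where $Y^{t_0}$ is taken after the broadcast and $Y^{t_0+H}$ before the next poll. Write $|X|^2=\frac1n\|X\|_F^2$. At a poll, the broadcast value $y^t=a_t(z^t-z^*)$ is the average of $K$ random rows of $Y^t$, so
\begin{equation}\label{eq:poll}
\E\|y^t\|^2=\E|JY^t|^2+\frac1K\,\E|(I-J)Y^t|^2 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{th:up}]
Insert the bounds of Lemma \ref{lem:up} into Lemma \ref{lem:red}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:low}]
We give one instance for each term of $\Rc$; the worse of the two attains half their sum. Both have $z^*=0$. In both, permuting the costs only permutes coordinates, so the placement can be ignored. Note that $\gamma\le T$, and hence $a_T\le4T^2$.

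\textit{The polling term.} On $\R^n$, let
\begin{equation}\label{eq:quad}
F_i(x)=\tfrac\mu2\|x\|^2+G\langle e_i-\ones/n,\,x\rangle .
\end{equation}
Assumption \ref{as:costs} holds, $h^t=0$ and $b=\frac G\mu(I-J)$. By \eqref{eq:rec}, row $i$ of $Y^t$ is $y^{t_0}+U_i^t$, where
\begin{equation}\label{eq:U}
U^t=-\frac G\mu\sum_{s=1}^{t-t_0}w_{t-s}(P_{t,s}-J),\qquad JU^t=0 .
\end{equation}
By \eqref{eq:poll}, each poll adds $\E|U^t|^2/K$ to $\E\|y\|^2$. At a poll, the coefficients $c_s=w_{t-s}/w_{t-1}$ are at least $1/2$ for $s\le\lceil H/2\rceil$. Also, the sum of $w_{t-1}^2$ over the polls is $\gtrsim T^3/H$. Using \eqref{eq:low2} and dividing by $a_T^2$ gives $\E\|z^T\|^2\gtrsim\rho^{-2}\Rc(qH+\log H,0)$.

\textit{Other stepsizes.} Keep \eqref{eq:quad} and let $z^0=G\ones/(\mu\sqrt n)$. Put
\[
\omega=\prod_{t<T}(1-\mu\eta_t),\qquad\omega_t=\mu\eta_t\prod_{t<t'<T}(1-\mu\eta_{t'}).
\]
These numbers are nonnegative, and $\omega+\sum_t\omega_t=1$. The output is $\omega z^0$ plus one independent centered term per poll. That term is the average of $K$ random rows of \eqref{eq:U}, with $\omega_{t-s}$ in place of $w_{t-s}$. By \eqref{eq:low1}, Jensen's inequality, and Cauchy--Schwarz over the $T/H$ rounds,
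\[
\E\|z^T\|^2\ge\frac{G^2}{\mu^2}\Big(\omega^2+\frac{(1-\omega)^2H}{196\rho^2KTD\Sigma}\Big)\gtrsim\rho^{-2}\Rc(qH+1,0).
\]

\textit{The bias term.} As in lower bounds for local SGD \cite{woodworth,glasgow}, we use a jump in curvature to turn drift into bias. Let $\beta^2=\kappa-2$, add a scalar variable $v$, and consider the cone $\mathcal C=\{(x,v):\beta\|x\|\le v\}$. Add $\frac\mu2v^2+\mu\phi(x,v)$ to each cost \eqref{eq:quad}, where $\phi=\frac{1+\beta^2}2\operatorname{dist}(\cdot,\mathcal C)^2$. The function $\phi$ is convex, $(1+\beta^2)$-smooth and minimal at $0$, so Assumption \ref{as:costs} still holds. Now $h_i^t=\nabla\phi(x_i^t,v_i^t)$. For $v\ge0$ we have $\phi=\frac12(\beta\|x\|-v)_+^2$, and therefore
\[
-\partial_v\phi=(\beta\|x\|-v)_+,\qquad\|\nabla_x\phi\|=\beta(\beta\|x\|-v)_+ .
\]
In particular, \eqref{eq:rec} keeps all $v_i^t$ nonnegative. Define
\[
\chi_t=\frac{w_t}n\sum_i\E(\beta\|x_i^t\|-v_i^t)_+,\qquad\chi=\sum_{t<T}\chi_t ,
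\]
and let $\chi_{[t]}$ be the sum of the $\chi_{t'}$ over the round that contains iteration $t$. Gossip preserves the average over the agents, and polls preserve it in expectation. Hence $\frac{a_t}n\sum_i\E v_i^t\le\chi$ for all $t$, and $a_T\,\E v^T=\chi$.

For $t_0\le t<t_0+H$, \eqref{eq:rec} gives $a_tx_i^t=a_{t_0}x^{t_0}+U_i^t+d_i^t$. Here $U^t$ is as in \eqref{eq:U}, and $d_i^t$ collects the terms $\nabla_x\phi$. By the triangle inequality and double stochasticity, $\frac1n\sum_i\E\|d_i^t\|\le\beta\chi_{[t]}$. Since $JU^t=0$, every vector $y$ satisfies
\[
\frac1n\sum_i\|y+U_i^t\|\ge\max\Big\{\|y\|,\ \frac1n\sum_i\|U_i^t\|-\|y\|\Big\}\ge\frac1{2n}\sum_i\|U_i^t\| .
\]
Dropping the positive part in the definition of $\chi_t$, we obtain
\[
\frac\beta{2n}\sum_i\E\|U_i^t\|\le\frac{a_t}{w_t}\chi_t+\beta^2\chi_{[t]}+\chi .
\]
Sum this over $t<T$. Since $a_t/w_t\le T$ and $\beta^2H\le T$, the right side sums to at most $3T\chi$. On the left side we use \eqref{eq:low1}. As $w_t\ge2(t+1)$, the coefficients of one round add up to
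\[
\sum_{k=0}^{H-1}(H-1-k)\,w_{t_0+k}\ge\frac{H^2(t_0+H)}6,
\]
and those of all rounds to at least $HT^2/12$. It follows that
\[
\E v^T=\frac\chi{a_T}\gtrsim\frac{\beta GH}{\mu\rho T\sqrt{D\Sigma}} .
\]
Squaring and using $\beta^2\ge\kappa/3$ gives $\E\|z^T\|^2\gtrsim\rho^{-2}\Rc(0,qH+1)$.
\end{proof}

\section{Comparison of the Rates}

Table \ref{tab} compares the $1/T$ terms due to drift. Its first row follows from Lemma \ref{lem:red} and the instance \eqref{eq:quad} with $W^t=I$. In the second row, testing $I-\E[W^2]\preceq2(I-\E W)$ on a centered cell coordinate shows that $1+\alpha\ge(m^2-1)/(12\rho^2)$ for all weights. The last two rows do not depend on $m$.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\caption{Coefficient of $G^2/(\mu^2T)$ due to drift, for fixed $\rho$ and $H\ge D$, under \eqref{eq:large}.}\label{tab}
\begin{tabular}{|l|c|}
\hline
No peer-to-peer communication & $\Theta(H/K)$\\ \hline
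Bound of \cite{feddec} & $O(\alpha H)$\\ \hline
Best iid matrices & $\Theta\big(1/(KD)\big)$\\ \hline
Best schedule & $\Theta\big((p+H^{-1}\log H)/(KD)\big)$\\ \hline
\end{tabular}
\end{table}

The authors of \cite{feddec} conjecture that server rounds may be harmful on sufficiently dense networks. The table shows that on a single geographic network the answer depends on the weights. Less frequent polling increases the leading term of FedAvg and leaves that of the best iid matrices unchanged. It \textit{decreases} that of the best schedule, until $pH$ reaches $\log H$.

In the extreme case, take $p=0$, exact gradients and a single poll, $H=T$. Apart from the initial term, Theorem \ref{th:up} bounds the error by $O\big(\kappa G^2\log^3T/(\mu^2DT^2)\big)$. For fixed $K$, $\kappa$ and $\rho$, and on large networks, this is within a factor $\log^3T$ of the best that \textit{any} algorithm with a single final poll can do, even with unlimited memory and message size.

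To see this, note that the output of such an algorithm depends on at most $n_0=KD(2\rho T+1)^2$ costs. Let $F_i(z)=\frac\mu2(z-G\zeta_i/\mu)^2$, where the $\zeta_i$ are Bernoulli variables, iid given a common parameter that is uniform on $[0,1]$. After $n_0$ observations, the parameter has expected posterior variance $1/(6(n_0+2))$. If $n_0\le n/2$, the mean squared error in $z^*$ is therefore at least $G^2/(24\mu^2(n_0+2))$.

\section{Conclusion}

On large geographic networks with randomly placed data, the smallest drift that FedDec can have at the server rounds is $\Theta(H)$ with iid matrices and $\Theta(pH+\log H)$ with a schedule. The second rate is attained by changing only the weights, and the benefit of doing so is governed by the reliability of the links.

Two questions remain open. On reliable links, we have only located the best drift over \textit{all} iterations between $\log H$ and $\log^3H$; this affects the $1/T^2$ term alone. Also, the $pH$ lower bound requires matrices that are independent over time, so it does not cover protocols that react to past failures.

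\appendix

\section{Useful Properties}

\begin{fact}\label{f:ds}
A doubly stochastic matrix $M$, acting on either side, does not increase the $\ell_1$, $\ell_2$ or $\ell_\infty$ norm of a vector. Moreover, $f^T(I-M)f=\frac12\sum_{i,j}M_{ij}(f_i-f_j)^2$.
\end{fact}

\begin{fact}\label{f:perm}
Let $b_1,\dots,b_n$ be vectors with sum zero, listed in uniformly random order, and let $\sum_jc_j=0$. Then $\E\|\sum_jc_jb_j\|^2=\frac{\|c\|^2}{n-1}\sum_j\|b_j\|^2$. This follows from $\E\langle b_i,b_j\rangle=-\E\|b_1\|^2/(n-1)$ for $i\ne j$.
\end{fact}

\begin{fact}\label{f:type}
Let $M_1,\dots,M_s$ be symmetric and doubly stochastic. Suppose that they are all equal and $q=1$, or that all their diagonal entries are at least $q>0$. Then
\[
f^T(I-M_s\cdots M_1)f\le\frac1q\sum_{k=1}^sf^T(I-M_k)f .
\]
\end{fact}

The first case is Ball's Markov type inequality \cite{ball}. For Gaussian estimates on lazy time-varying walks, see \cite{dembo}. We need the explicit factor $1/q$, so we give a proof.

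\begin{proof}
The first case follows from $1-\lambda^s\le s(1-\lambda)$ on $[-1,1]$. In the second, $I+M_k\succeq2qI$, so $I-M_k^2\succeq2q(I-M_k)$. Put $f_k=M_k\cdots M_1f$ and $\Delta=f^T(f-f_s)=\sum_kf^T(I-M_k)f_{k-1}$. Then
\[
2q\sum_kf_{k-1}^T(I-M_k)f_{k-1}\le\|f\|^2-\|f_s\|^2\le2\Delta .
\]
Cauchy--Schwarz for the forms $I-M_k$ now gives $\Delta^2\le\frac\Delta q\sum_kf^T(I-M_k)f$.
\end{proof}

\begin{fact}\label{f:fail}
Under Assumption \ref{as:fail}, let $Q$ be the product of $\tau$ consecutive matrices $W^t$, and $\widehat Q$ the planned product. Let $Q^\circ$ be the product obtained when the failed weights are deleted instead of being moved to the diagonal, and let $Q^\bullet=Q-Q^\circ$. Then, entrywise,
\[
0\le Q^\circ\le\widehat Q,\qquad Q^\bullet\ge0,\qquad\E[QQ^T]\ge(1-2p\tau)\widehat Q\widehat Q^T .
\]
Moreover, $\E\|\nu Q^\bullet\|^2\le p\tau\|\nu\|^2$ for every fixed row vector $\nu$.
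\end{fact}

\begin{proof}
Expand the products as sums over paths. A path of $k$ steps keeps its planned weight unless one of its links fails, which has probability at most $kp$. This gives the entrywise bounds, and shows that each row sum of $Q^\bullet$ has expectation at most $p\tau$. The column sums of $Q^\bullet$ are at most one, so Cauchy--Schwarz gives $\|\nu Q^\bullet\|^2\le\sum_i\nu_i^2\sum_jQ^\bullet_{ij}$.
\end{proof}

\section{Proofs of Lemmas}\label{app:proofs}

\begin{proof}[Proof of Lemma \ref{lem:red}]
In a round starting at $t_0$, write $Y^t=U^t+V^t$ with
\[
U^t=-\sum_{s=1}^{t-t_0}w_{t-s}(P_{t,s}-J)(b+\varepsilon^{t-s}).
\]
Since $Jb=0$, \eqref{eq:rec} gives $V^{t+1}=W^t(V^t-w_th^t-w_tJ\varepsilon^t)$. Also $|V^{t_0}|=\|y^{t_0}\|$ and $JU^t=0$.

Given the placement and the matrices, the vectors $\varepsilon_j^t$ are centered and mutually orthogonal in $L^2$. Averaging over the placement and using Fact \ref{f:perm},
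\[
\E|U^t|^2\le\frac{\sum_j\|b_j\|^2}{n-1}\,\E\Big|\sum_sw_{t-s}(P_{t,s}-J)\Big|^2+\frac{\bar\sigma^2}{\mu^2}\sum_sw_{t-s}^2\,\E|P_{t,s}-J|^2\le\frac{G^2}{\mu^2}w_t^2\,\Phi_t .
\]
For the second sum we took $c_s=\pm w_{t-s}/w_t$ in the definition of $\Phi_t$ and averaged over the signs.

The function $F_i/\mu-\frac12\|\cdot\|^2$ is convex and $\kappa$-smooth. Co-coercivity of its gradient gives $\langle Y_i^t,h_i^t\rangle\ge\frac{a_t}\kappa\|h_i^t\|^2$. Since $w_t\le a_t/\kappa$ and $V^t=Y^t-U^t$,
\[
|V^t-w_th^t|^2\le|V^t|^2-\frac{w_ta_t}\kappa|h^t|^2+2w_t|U^t|\,|h^t|\le|V^t|^2+\frac{\kappa w_t}{a_t}|U^t|^2 .
\]
The noise adds at most $w_t^2\bar\sigma^2/(\mu^2n)$ in expectation, and $W^t$ does not increase the norm. At the poll, \eqref{eq:poll} and $K\ge2$ give
\[
\E\|y^t\|^2\le\E|JV^t|^2+\tfrac2K\E|(I-J)V^t|^2+\tfrac2K\E|U^t|^2\le\E|V^t|^2+\tfrac2K\E|U^t|^2 .
\]
Chaining these inequalities over all rounds,
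\[
\E\|y^T\|^2\le a_0^2\|z^0-z^*\|^2+\frac{Tw_T^2\bar\sigma^2}{\mu^2n}+\frac{G^2}{\mu^2D}\Big(\frac{2Tw_T^2B_1}{KH}+\kappa B_2\sum_{t<T}\frac{w_t^3}{a_t}\Big).
\]
Both $w_T$ and $w_t^3/a_t$ are $\lesssim T+\gamma$. Dividing by $a_T^2\gtrsim(T+\gamma)^4$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:word}]
(i) We use induction on $j$, the case $j=0$ being trivial. Line 7 of Algorithm \ref{alg} only runs words $\M_i$ with $i<j$, and runs each at most $2^{j-1}/(\Lambda2^i)$ times per turn. A turn therefore has at most $2^{j-1}(2+8\ell/\Lambda)\le3\cdot2^{j-1}$ steps. Hence $\M_j$ has at most $3\cdot2^j+1+4\cdot2^j\le8\cdot2^j$ steps.

To find the product, follow a token that uses the steps as transition matrices. Let $I_0,\dots,I_3$ be the quarters of its level-$j$ belt, indexed modulo $4$. They are level-$(j-1)$ packets, and the level-$j$ packets are $I_0\cup I_1$ and $I_2\cup I_3$. Suppose that the token starts in $I_a$.

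After $k$ rotations the token lies in the arc $I_a+k$. Indeed, $\M_i$ is only inserted when $2^i$ divides $k$. This arc is then a union of level-$i$ packets, and by induction $\M_i$ returns the token to the packet in which it found it. So the first turn takes the token to $I_{a+1}$.

The step $\A$ applies $\theta\mapsto-1-\theta$ with probability $1/2$. The token is now in $I_{a+1}$ or $I_{2-a}$, with equal probabilities. By the same argument as before, the second turn takes it to $I_a$ or $I_{1-a}$. These are the two halves of its original level-$j$ packet. Finally, $\M_{j-1}$ makes the token uniform within its half. The overall transition matrix thus averages the level-$j$ packets. This matrix and all the steps are symmetric, so the product in the opposite order is the same.

(ii) Fix $1\le i\le\ell$. Call a word \textit{good} if it splits into pieces of at most $8\Lambda2^i$ steps, each ending with $\M_i$. We show by induction that $\M_j$ is good for $j\ge i$.

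If $2^j\le\Lambda2^i$, then $\M_j$ is a single piece, by (i) and line 4. Otherwise $j>i$ and $\Lambda2^i$ divides $2^{j-1}$. Split each turn into groups of $\Lambda2^i$ rotations. Up to and including the $\M_i$ that follows its last rotation, a group has at most $2\Lambda2^i+8i2^i\le3\Lambda2^i$ steps, and so forms a piece. It may be followed by words $\M_{i'}$ with $i<i'<j$. These are good by induction, as is the final $\M_{j-1}$. The step $\A$ can be joined to the group after it. Hence $\M_j$ is good.

The word $\Cw$ consists of good words followed by $\M_{i-1}\cdots\M_1\A$, which has at most $8\cdot2^i\le\Lambda2^i$ steps. Join this remainder to the next piece, and do the same for $\Cw'$. The periodic word then splits into pieces of at most $9\Lambda2^i$ steps, each ending with $\M_i$ or its shift. A window twice as long contains a whole piece.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:up}]
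Fix $t$ and an agent $i$, and put $\nu_s=e_i^TP_{t,s}$ and $u=\ones^T/n$. It suffices to bound $\E\|\sum_sc_s(\nu_s-u)\|^2$ for $|c_s|\le1$. To define $\nu_s$ for all $s$, we continue the schedule of the current round periodically into the past, with fresh failures, and set $c_s=0$ for $s>t-t_0$. By Fact \ref{f:ds}, $\|\nu_s\|$ and $\|\nu_s-u\|$ are nonincreasing in $s$.

\textit{1) Short times.} Think of $\nu_s$ as the law, given the failures, of a walker that starts at $i$. It draws each move from the planned matrix, and is \textit{blocked} and stays in place if the chosen link has failed. Let $\pi_s$ be the probability that its first $s$ moves are all blocked. Then $\E\pi_s\le p^s$.

Write $\nu_s=g_s+r_s$ with $r_s=\pi_se_i^T$. All planned entries are at most $1/D$, so splitting according to the first unblocked move gives $\|g_s\|_\infty\le\frac1D\sum_{0\le s'<s}\pi_{s'}$. Hence
\begin{equation}\label{eq:short}
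\E\|g_s\|_\infty\le2/D,\qquad\E\|r_s\|^2\le p^s .
\end{equation}
For any splitting of a probability vector into nonnegative parts,
\begin{equation}\label{eq:split}
\|g+r\|^2=\langle g,g+2r\rangle+\|r\|^2\le2\|g\|_\infty+\|r\|^2 .
\end{equation}
In particular, $\E\|\nu_s\|^2\le4/D+p^s$.

\textit{2) Long times.} This step is a Nash-type argument \cite{dsc}. Let $Q$ be the product over one period, of length $\tau$. For the fixed schedule, $\tau=1$ and we put $N=m$. For the conveyor schedule, the period is $\Cw'\Cw$, so $\tau\le32\cdot2^\ell$, and we put $N=m/2^{\ell+1}$. In both cases $p\tau\le1/4$. After a reordering of the agents,
\begin{equation}\label{eq:period}
\widehat Q\widehat Q^T\preceq S_N\otimes S_N\otimes J_{n/N^2}.
\end{equation}
For the fixed schedule this is $\widehat Q^2\preceq\widehat Q$. For the conveyor schedule, Lemma \ref{lem:word}(i) shows that the products of $\Cw$ and $\Cw'$ are the projections $\Pi$ and $\Pi'$ that average the level-$\ell$ segments and their shifts. Since $\Pi\Pi'\Pi=S_N\otimes J_{2^{\ell+1}}$, \eqref{eq:period} holds with equality.

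The nonzero eigenvalues of the right side of \eqref{eq:period} have the form $\cos^2(\pi k_1/N)\cos^2(\pi k_2/N)$, with integers $k_1,k_2\in(-N/2,N/2]$. The corresponding unit Fourier eigenvectors have entries of modulus $n^{-1/2}$. Let $0<\vartheta\le1$. An eigenvalue above $1-\vartheta$ requires $|k_1|,|k_2|<N\sqrt\vartheta/2$. This holds for at most $2N^2\vartheta$ pairs other than $(0,0)$, and for none if $N=1$. A probability vector $\nu$ has squared component at most $1/n$ along each of these eigenvectors. Put $\delta=N^2/n$ if $N\ge2$, and $\delta=0$ if $N=1$. By Facts \ref{f:ds} and \ref{f:fail},
\[
\|\nu\|^2-\E\|\nu Q\|^2\ge\tfrac12\,\nu(I-\widehat Q\widehat Q^T)\nu^T\ge\tfrac\vartheta2\big(\|\nu-u\|^2-2\vartheta\delta\big).
\]

Let $s^*$ be such that $t-s^*$ is a boundary between periods, and put $X_k=\E\|\nu_{s^*+k\tau}-u\|^2$. Different periods are independent, so $X_{k+1}\le(1-\vartheta/2)X_k+\vartheta^2\delta$. With $\vartheta=6/(k+6)$, the quantity $(k+3)(k+4)(k+5)X_k$ grows by at most $36\delta(k+4)$ from $k$ to $k+1$. Thus $X_k\lesssim X_0/(k+1)^3+\delta/(k+1)$. For $H\ge\tau$, it follows that
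\begin{equation}\label{eq:tail}
\sum_{s^*\le s\le H}\big(\E\|\nu_s-u\|^2\big)^{1/2}\le\tau\sum_{0\le k\le H/\tau}\sqrt{X_k}\lesssim\tau\sqrt{X_0}+\sqrt{\tau\delta H}.
\end{equation}
For the fixed schedule, take $s^*=1$. Then $X_0\le4/D+p$ and $\delta=1/D$, and Minkowski's inequality gives $\Phi_t\lesssim p+H/D$. This also settles the conveyor schedule when $p>1/256$.

\textit{3) Intermediate times.} Consider the conveyor schedule with $p\le1/256$. Let $\Lambda'=1$ if $t$ is a poll, and $\Lambda'=\Lambda$ otherwise. There are ages $\Lambda'=s_0<s_1<\dots<s_\ell$, with $s_j\le36\Lambda'2^j$, such that the steps with ages in $(s_{j-1},s_j]$ contain a copy of $\M_j$ or of its shift. At a poll this follows from the form of $\Cw$ and Lemma \ref{lem:word}(i). In general it follows from Lemma \ref{lem:word}(ii). Call this copy \textit{block $j$}. Its planned product on the network has entries at most $1/(D4^j)$. Put $s_{\ell+1}=s_\ell+\tau\le36\Lambda'2^{\ell+1}$ and $x_j=\E\|\nu_{s_j}\|^2$.

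For $s<s_1$ we keep the splitting of step 1. For $s_j\le s<s_{j+1}$ with $1\le j\le\ell$, we split $\nu_s=g_s+r_s$ by replacing the product over block $j$ with $Q^\circ$ and $Q^\bullet$, respectively. By \eqref{eq:ell}, $8p2^j\le2^{j-\ell}/16$. Facts \ref{f:ds} and \ref{f:fail} then give
\[
\|g_s\|_\infty\le\frac1{D4^j},\qquad\E\|r_s\|^2\le\frac{2^{j-\ell}}{16}\,x_{j-1}.
\]
By \eqref{eq:split}, $x_j\le2/(D4^j)+x_{j-1}/16$. Starting from $x_0\le4/D+p^{\Lambda'}$, induction yields
\begin{equation}\label{eq:xj}
x_j\le\frac4{D4^j}+\frac{p^{\Lambda'}}{16^j},\qquad\E\|r_s\|^2\le\frac{2^{j-\ell}}{D4^j}+\frac{p^{\Lambda'}}{16^j}.
\end{equation}
For the parts $g_s$ we use $\langle g_{s'},g_s\rangle\le\|g_s\|_\infty$ for $s'\le s$:
\[
\E\Big\|\sum_{1\le s<s_{\ell+1}}g_s\Big\|^2\le2\sum_{1\le s<s_{\ell+1}}s\,\E\|g_s\|_\infty\lesssim\sum_{j=0}^\ell\frac{s_{j+1}^2}{D4^j}\lesssim\frac{\Lambda'^2\ell}D .
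\]
For the parts $r_s$ we use \eqref{eq:short}, \eqref{eq:xj} and $\Lambda'p^{\Lambda'/2}\le\sqrt p$:
\[
\sum_{1\le s<s_{\ell+1}}\big(\E\|r_s\|^2\big)^{1/2}\lesssim\sum_{s\ge1}p^{s/2}+\Lambda'\sum_{j=1}^\ell\Big(\frac{2^{(j-\ell)/2}}{\sqrt D}+\frac{p^{\Lambda'/2}}{2^j}\Big)\lesssim\sqrt p+\frac{\Lambda'}{\sqrt D}.
\]
The vectors $\nu_s$ are nonnegative, and $\nu_s-u=\nu_s(I-J)$ is an orthogonal projection of $\nu_s$. Therefore
\[
\E\Big\|\sum_{1\le s<s_{\ell+1}}c_s(\nu_s-u)\Big\|^2\le\E\Big\|\sum_{1\le s<s_{\ell+1}}\nu_s\Big\|^2\lesssim p+\frac{\Lambda'^2\ell}D .
\]

\textit{4) Conclusion.} If $H\ge s_{\ell+1}$, the remaining ages are covered by \eqref{eq:tail}, with $s^*\in[s_\ell,s_{\ell+1})$ and $X_0\le x_\ell$. By \eqref{eq:xj}, $\tau^2X_0\lesssim1/D+p$. If $N=1$, then $\delta=0$. If $N\ge2$, the maximality of $\ell$ gives $2^{\ell+1}>\min\{1/(128p),H\}$, so
\[
\tau\delta H\lesssim\frac H{D2^\ell}\lesssim\frac{pH+1}D .
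\]
Altogether, $\Phi_t\lesssim p+(pH+\Lambda'^2\ell)/D$. The lemma follows from $\ell\le\log_2H$ and $\Lambda\le16\ell$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:low}]
By independence, $\E P_{t,s}$ is the product of the mixing matrices $\E W^{t-k}$. Let $f$ be one of the two cell coordinates. Every mixing matrix $M$ satisfies $f^T(I-M)f\le n\rho^2/2$. Facts \ref{f:ds} and \ref{f:type}, and the fact that one hop changes $f$ by at most $\rho$, give for $s\le H$
\[
\frac1n\sum_{i,j}(\E P_{t,s})_{ij}\|\varphi_i-\varphi_j\|^2\le2\rho^2\min\{s/q,\,s^2\}\le2\rho^2\Sigma .
\]
Let $\mathcal B_i$ be the set of agents $j$ with $\|\varphi_i-\varphi_j\|_\infty\le3\rho\sqrt\Sigma$. It has at most $49\rho^2D\Sigma$ elements, which is at most $n/4$ by \eqref{eq:large}. By Markov's inequality, row $i$ of $\E P_{t,s}$ has mass at least $3/4$ in $\mathcal B_i$, on average over $i$. Hence
\[
\frac1n\sum_i\E\Big\langle e_i^T\sum_sc_s(P_{t,s}-J),\ \ones_{\mathcal B_i}\Big\rangle\ge\frac12\sum_sc_s ,
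\]
and Cauchy--Schwarz proves \eqref{eq:low1}.

Now let $\Psi$ be the left side of \eqref{eq:low2}. Squaring \eqref{eq:low1} gives $\Psi\ge(\sum_sc_s)^2/(196\rho^2D\Sigma)$. Since $\sum_sc_s\ge H/4$, this shows $\Psi\gtrsim qH/(\rho^2D)$. By \eqref{eq:large} it also shows $\Psi\ge(\sum_sc_s)^2/n$, and so
\begin{equation}\label{eq:unc}
\frac1n\,\E\Big\|\sum_sc_sP_{t,s}\Big\|_F^2=\Psi+\frac{(\sum_sc_s)^2}n\le2\Psi .
\end{equation}

Fix $i$ and let $H'=\lceil H/2\rceil$. Define a test vector by $\psi_j=\rho/(\rho+k)$ if $k=\|\varphi_i-\varphi_j\|_\infty\le\rho H'$, and $\psi_j=0$ otherwise. At most $8k$ cells lie at distance $k\ge1$, so
\[
\|\psi\|^2\le D\big(1+8\rho^2\log(1+H')\big).
\]
For $s\le H'$, row $i$ of $P_{t,s}$ is a probability vector supported where $\psi\ge1/(1+s)$. Row $i$ of $\sum_sc_sP_{t,s}$ therefore has inner product $\gtrsim\log H$ with $\psi$, and squared norm $\gtrsim\log H/(\rho^2D)$. With \eqref{eq:unc}, this completes the proof of \eqref{eq:low2}.
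\end{proof}

\end{document}
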